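\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\proof}{\par\smallskip\noindent{\sl Proof.}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\begin{document}
\title{\Large\bf From scalar variational principles to set-valued objective functions and set-valued perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ \ We prove a variational principle for a set-valued map into a real vector space quasi-ordered by a convex cone $K$, where the perturbation is a $K$-convex set $H\subset K$ multiplied by a real function. In Qiu's set-valued Ekeland variational principle (EVP) this function is the distance. We show that it may instead be taken from any family of continuous functions for which a scalar variational principle holds, and that the exceptional members of the family are as few as in the scalar case. The scalar condition is also necessary. The image space needs no topology, the values of the map need not be closed or convex, and the lower boundedness assumption is no stronger than Qiu's, whose theorem is a special case. We deduce a smooth EVP which retains the three usual estimates and gives a strong minimizer. We also deduce set-valued principles with set-valued perturbations of Deville--Godefroy--Zizler, Stegall and Borwein--Preiss type.

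\section*{\large\bf 1\ \ Introduction}

The variational principle of Ekeland [7] has been extended to vector-valued and set-valued maps in many ways. In one line of work, started by Bednarczuk and Zagrodny [1], the perturbation is $d(\cdot,\cdot)H$, where $H$ is a convex subset of the ordering cone $K$. Liu and Ng [15], Tammer and Z\u{a}linescu [21] and Khanh and Quy [13] treated set-valued objective functions with such perturbations. Qiu [17, Theorem 5.3] then removed the topology from the image space and reduced lower boundedness to the single condition
$$f(x_0)\not\subset f(S(x_0))+\epsilon H+K,$$
where $S(x_0)$ is the lower section of $x_0$ in the Ekeland order. His conclusion is that some $\bar x\in S(x_0)$ satisfies
$$f(\bar x)\not\subset f(x)+d(\bar x,x)H+K\qquad\forall x\ne\bar x.\eqno(1.1)$$
Hamel and Z\u{a}linescu [12] later derived results of this kind from a minimal element theorem for general quasi-orders, in the line of [4]. Their perturbations are bimaps into $K$ which satisfy a triangle inequality. Like (1.1), the resulting conclusions say nothing about points where $f$ increases.

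For scalar functions much more is known. The distance can be replaced by a smooth function (Borwein and Preiss [3]; Deville, Godefroy and Zizler [5]) or by a linear functional (Stegall [19]). The minimum obtained is strong, and the perturbations which fail form a small set (see [6]). Vector versions were given by Finet, Quarta and Troestler [9], by Kruger, Plubtieng and Seangwattana [14] and by Bednarczuk and Zagrodny [2]. They concern single-valued maps into normed spaces. The closest to our setting is [2], which allows a closed convex set of directions, but assumes a reflexive image space and a normal cone (see [14, Remark 12]). We know of no such principle in the setting of [17].

There are two obstacles in that setting. First, a multiple of $H$ cannot be cancelled from both sides of an inclusion. Second, the natural scalarization of a lower semi-continuous set-valued map may be lower semi-continuous at no point, so a scalar principle cannot simply be applied to it. Example 3.3 shows both.

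Our main result, Theorem 5.1, overcomes them for all these scalar principles at once. Suppose that a family of continuous functions $g$ yields strong minima for each scalar lower semi-continuous function, apart from a small set of $g$. Then, apart from a small set of the same kind, each admissible $g$ yields a point $\bar x$ such that
$$f(\bar x)+(g(\bar x)-g(x))^+H\not\subset f(x)+(g(x)-g(\bar x))^+H+K\qquad\forall x\neq\bar x,\eqno(1.2)$$
and this holds in a strong, uniform sense. When $g$ is $1$-Lipschitz, (1.2) implies (1.1). But $g$ may now be smooth or linear, and (1.2) also controls the points where $f$ increases.

The theorem involves an auxiliary quasi-order $R$, along which semi-continuity is assumed and over whose lower section $x$ ranges in (1.2). The trivial quasi-order gives (1.2) as written, for $K$-lower semi-continuous maps. The set order gives a one-sided version for $K$-sequentially lower monotone maps. The Ekeland order gives Qiu's theorem. The proof uses a decreasing sequence of scalarizations, each based slightly above the value of $f$ at the last point chosen, and selects this sequence so that it depends on $g$ in an essentially discrete way.

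Section 2 contains preliminaries, and Section 3 compares several kinds of minimizers. Section 4 introduces the scalarization and proves two lemmas. In Section 5 we prove the main theorem and recover Qiu's theorem. Section 6 treats smooth perturbations and $\epsilon$-efficient solutions. Section 7 treats linear and quadratic perturbations.

\section*{\large\bf 2\ \ Preliminaries}

Throughout, $(X,d)$ is a metric space, $Y$ is a real vector space and $K\subset Y$ is a convex cone containing $0$. The set $H\subset K$ is nonempty and $K$-convex, i.e., $H+K$ is convex. The map $f:X\to2^Y$ may have empty values. We write $U(z,r)$ for an open ball, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. For $B\subset Y$ and $t\ge0$, put
$$B[t]:=B+tH+K.$$
Since $H$ is $K$-convex and $H\subset K$,
$$B[s][t]=B[s+t]\quad(s,t\ge0),\qquad B[t]\subset B[s]\quad(0\le s\le t).\eqno(2.1)$$
Also $A+sH\subset B[t]$ iff $A[s]\subset B[t]$. We use these rules freely.

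As in [17], $f$ is $K$-lower semi-continuous ($K$-lsc) if $\{x:y\in f(x)+K\}$ is closed for every $y\in Y$. It is $K$-sequentially lower monotone ($K$-slm) if $x_n\to\bar x$ and $f(x_n)\subset f(x_{n+1})+K$ for all $n$ imply $f(x_n)\subset f(\bar x)+K$ for all $n$.

We describe a quasi-order on $X$ by its lower sections $R(x)$. Thus $x\in R(x)$, and $R(x')\subset R(x)$ for $x'\in R(x)$. A sequence is $R$-decreasing if $x_{n+1}\in R(x_n)$ for all $n$. Three quasi-orders will be used:
\begin{align*}
T(x)&=X,\\
L(x)&=\{x':f(x)\subset f(x')+K\},\\
S(x)&=\{x':f(x)\subset f(x')[d(x,x')]\}.
\end{align*}
Following [17], $X$ is $R(x_0)$-dynamically complete if every $R$-decreasing Cauchy sequence in $R(x_0)$ converges. The set $R(x)$ is dynamically closed if it contains the limit of each of its convergent $R$-decreasing sequences.

\head{Definition 2.1.} The map $f$ is {\it $R$-lsc on $R(x_0)$} if, for every $R$-decreasing sequence $(x_n)$ in $R(x_0)$ with limit $\bar x$,
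$$\bar x\in\bigcap_nR(x_n)\qquad\text{and}\qquad\bigcap_n\,(f(x_n)+K)\subset f(\bar x)+K.$$

\head{Proposition 2.2.} {\sl The map $f$ is $R$-lsc on $R(x_0)$ in each of the following cases:

{\rm(a)} $R=T$ and $f$ is $K$-lsc;

{\rm(b)} $R=L$ and $f$ is $K$-slm;

{\rm(c)} $R=S$ and $S(x)$ is dynamically closed for every $x\in S(x_0)$.}

\proof Case (a) is immediate. In (b) and (c), the hypothesis applied to the tails of $(x_n)$ gives $\bar x\in R(x_n)$ for all $n$. In particular $f(x_1)+K\subset f(\bar x)+K$, which gives the second condition.\done

Next we say what a small set is. Let $(P,\varrho)$ be a metric space. A $\sigma$-ideal on $P$ is a nonempty class of subsets closed under taking subsets and countable unions. A set $N\subset P$ is $\kappa$-porous, where $0<\kappa<1$, if for all $\xi\in N$ and $0<r\le\kappa$ the ball $U(\xi,r)$ contains a ball of radius $\kappa r$ which misses $N$. A countable union of such sets, with varying $\kappa$, is $\sigma$-porous. Such a union is meager.

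\head{Definition 2.3.} A $\sigma$-ideal $\I$ on $P$ is {\it local} if $\bigcup_iN_i\in\I$ whenever all $N_i\in\I$ and, for some $r>0$, ${\rm dist}(N_i,N_{i'})\ge r$ for all $i\neq i'$. The index set is arbitrary.

\medskip
If $P$ is separable, then every $\sigma$-ideal is local, since only countably many $N_i$ are nonempty. In any $P$ the meager sets and the $\sigma$-porous sets form local $\sigma$-ideals. To see this, write $N_i=\bigcup_{j\ge2}N_{ij}$ with $N_{ij}$ nowhere dense (respectively, $1/j$-porous), inserting empty sets if necessary. Then $\bigcup_iN_{ij}$ is nowhere dense (respectively, $\min\{1/j,r\}$-porous).

A function has a strong minimum at $w$ if it attains a finite minimum at $w$ and every minimizing sequence converges to $w$.

\head{Definition 2.4.} Let $(g_\xi)_{\xi\in P}$ be continuous real functions on $X$ such that $g_{\xi'}\to g_\xi$ uniformly as $\xi'\to\xi$. For a proper lsc function $\phi:X\to\R\cup\{+\infty\}$, let $E(\phi)$ be the set of $\xi$ for which $\phi+g_\xi$ is bounded below but has no strong minimum. The family satisfies the {\it scalar principle modulo $\I$} if $E(\phi)\in\I$ for every such $\phi$.

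\medskip
This property is preserved when a fixed continuous function is added to all $g_\xi$. It is also preserved when we add constants which depend continuously on $\xi$.

We call a Banach space $P$ of bounded continuous functions on $X$ a {\it bump space} if $\|q\|\ge\sup|q|$ on $P$ and there are constants $M_n$ with the following property. For all $n\geq1$ and $z\in X$, some $\chi\in P$ satisfies $0\le\chi\le1$, $\chi(z)=1$, $\|\chi\|\le M_n$ and $\chi=0$ outside $U(z,1/n)$. The bounded Lipschitz functions, with norm $\sup|q|+{\rm Lip}(q)$, form a bump space. If $X$ is a Banach space whose norm is Fr\'echet differentiable off the origin, so do the bounded Lipschitz $C^1$ functions.

The next lemma is the Deville--Revalski form of the principle in [5]. We recall its short proof.

\head{Lemma 2.5} (See [5, 6]). {\sl If $X$ is complete and $P$ is a bump space, then $(q)_{q\in P}$ satisfies the scalar principle modulo the $\sigma$-porous sets.}

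\proof We may assume that $\phi$ is bounded below. Let $E_n$ be the set of $q$ such that $\{\phi+q<\inf(\phi+q)+\alpha\}$ has diameter greater than $2/n$ for every $\alpha>0$. By completeness and lower semi-continuity, $E(\phi)\subset\bigcup_nE_n$.

Given $q$ and $r>0$, put $\beta=r/(2M_n)$ and $m=\inf(\phi+q)$. Choose $z$ with $(\phi+q)(z)<m+\beta/4$, and take $\chi$ as above. Let $\|q'-(q-\beta\chi)\|<\beta/4$. Then $\|q'-q\|<r$ and $(\phi+q')(z)<m-\beta/2$, while $\phi+q'\ge m-\beta/4$ outside $U(z,1/n)$. Hence $q'\notin E_n$, and $E_n$ is $1/(8M_n)$-porous.\done

\head{Lemma 2.6} (Stegall [19]; see [16, Chapter 5]). {\sl Let $X$ be a nonempty closed bounded convex set with the Radon--Nikod\'ym property in a Banach space $Z$. Then $(\xi|_X)_{\xi\in Z^*}$ satisfies the scalar principle modulo the meager sets.}

\medskip
If $\dim Z<\infty$, ``meager'' may be replaced by ``Lebesgue null''. Indeed, $\xi\mapsto\min_X(\phi+\xi)$ is concave, so it is differentiable almost everywhere. Every minimizer is a supergradient, so at a point of differentiability the minimizer is unique. It is then strong by compactness.

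\section*{\large\bf 3\ \ Various kinds of minimizers under set-valued perturbations}

\head{Definition 3.1.} Let $g:X\to\R$ and $\bar x\in D\subset X$. Write $\delta=\delta(x)=g(x)-g(\bar x)$ and, for $\eta\ge0$, consider the inclusion
$$f(\bar x)+(\delta^-+\eta)H\subset f(x)+\delta^+H+K.\eqno(3.1)$$
The point $\bar x$ is a {\it strict $(g,H)$-minimizer} of $f$ on $D$ if (3.1) with $\eta=0$ fails for all $x\in D\setminus\{\bar x\}$. It is a {\it strong $(g,H)$-minimizer} of $f$ on $D$ if for every $r>0$ there is $\eta>0$ such that (3.1) fails for all $x\in D$ with $d(x,\bar x)\ge r$.

\medskip
If (3.1) holds for some $\eta$, it holds for every larger $\eta$. So a strong minimizer is strict. Adding a constant to $g$ changes neither notion. For a real function $f$, with $K=[0,\infty)$ and $H=\{1\}$, they mean that $f+g$ has a strict, respectively strong, minimum at $\bar x$. For $g=d(\bar x,\cdot)$ and $D=X$, strict minimality is exactly (1.1).

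\head{Proposition 3.2.} {\sl {\rm(a)} Let $g$ be $\gamma$-Lipschitz and let $\bar x$ be a strict $(g,H)$-minimizer on $D$. Then $f(\bar x)\not\subset f(x)+\gamma d(\bar x,x)H+K$ for all $x\in D\setminus\{\bar x\}$. If $D\supset L(\bar x)$, this holds for all $x\in X\setminus\{\bar x\}$.

{\rm(b)} Let $g\ge0$ and let $\bar x$ be a strong $(g,H)$-minimizer on $D$. Suppose that $H$ is a singleton, or that every $f(x)+K$ is convex (for instance, that $f$ is single-valued). Then}
$$f(\bar x)+g(\bar x)H\not\subset f(x)+g(x)H+K\qquad\forall x\in D\setminus\{\bar x\}.\eqno(3.2)$$

\proof (a) If $f(\bar x)\subset f(x)[\gamma d(\bar x,x)]$, then $x\in L(\bar x)$. Since $\delta^+\le\gamma d(\bar x,x)$, (3.1) holds with $\eta=0$.

(b) Suppose that the inclusion in (3.2) holds at some $x\in D\setminus\{\bar x\}$. Put $s=\min\{g(x),g(\bar x)\}$, $A=f(\bar x)[\delta^-]$ and $B=f(x)[\delta^+]$. Then $A[s]\subset B[s]$. If $H$ is a singleton, this gives $A\subset B$, a contradiction.

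Otherwise $B$ is convex, and we use R{\aa}dstr\"om's argument [18]. Let $a\in A$ and $C=sH+K$. From $a+C\subset B+C$ we get by induction $na+C\subset nB+C$. Dividing by $n$ gives $a+(s/n)H\subset B[s/n]\subset B$. So (3.1) holds at $x$ for every $\eta>0$, a contradiction.\done

For general $f$ and $H$, no variational principle with conclusion (3.2) is possible, even when all data are closed.

\head{Example 3.3.} Let $X=[0,1]$ and let $r_1,r_2,\dots$ list its rational points. Let $Y=c_0\times\R$,
$$K=\{(z,t):\|z\|\le t\},\qquad H=\{(z,1):\|z\|\le1\}.$$
Put $a(r_j)=1-1/j$ and $\psi_{r_j}(z)=-a(r_j)\,{\rm dist}(z_j,2\mathbb Z)$. For irrational $x$ put $a(x)=0$ and $\psi_x=0$. Define $f(x)=\{(z,t):t\ge\psi_x(z)\}$.

Each $\psi_x$ is $1$-Lipschitz, so $f(x)+K=f(x)$ is closed. The set $\{x:\psi_x(z)\le t\}$ equals $X$ if $t\ge0$, and it is finite if $t<0$ because $z_j\to0$. Hence $f$ is $K$-lsc. A coordinate of $z$ can be made an odd integer by a change of size at most $1$. Therefore
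$$f(x)[s]=\{(z,t):t\ge s-a(x)\}\qquad\forall s\ge1.\eqno(3.3)$$
Let $g\ge1$ be any continuous function. We have $a<1$, and $a$ has supremum $1$ on every interval. So $g-a$ does not attain its infimum $\min g-1$. By (3.3), no point $\bar x$ satisfies (3.2) with $D=X$.

Note also that $\sup\{s\geq0:(0,2)\in f(x)[s]\}=2+a(x)$. Thus the usual scalarization of $f$ based at $(0,2)$ is $-2-a$, which is lower semi-continuous at no point.

\section*{\large\bf 4\ \ A signed separation functional and chains of scalarizations}

The following functional is a variant for sets of the Gerstewitz functional [10] and of its generalizations in [11, 17]. The difference from [17] is that a negative multiple of $H$ is moved to the other side of the inclusion.

\head{Definition 4.1.} For $A,B\subset Y$, with $\sup\emptyset=-\infty$, put
$$\theta(A,B):=\sup\{t\in\R:A[t^-]\subset B[t^+]\}.$$

\head{Proposition 4.2.} {\sl {\rm(a)} If $t<\theta(A,B)$, then $A[t^-]\subset B[t^+]$.

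{\rm(b)} If $a\ge0$ and $A\subset B[a]$, then $\theta(A,C)\ge a+\theta(B,C)$ for every $C\subset Y$.}

\proof (a) As $t$ decreases, $A[t^-]$ shrinks and $B[t^+]$ grows.

(b) Let $B[t^-]\subset C[t^+]$. If $t\ge0$, then $A\subset B[a]\subset C[a+t]$. If $-a\le t<0$, then $A\subset B[-t][a+t]\subset C[a+t]$. If $t<-a$, then $A[-t-a]\subset B[-t]\subset C[0]$. In each case $\theta(A,C)\ge a+t$.\done

For the rest of this section, fix a quasi-order $R$, a point $x_0\in X$ and a set $A\subset Y$. The main case is $A=f(x_0)$.

\head{Definition 4.3.} A continuous function $g:X\to[0,\infty)$ is {\it admissible} if

(A1) there is $\epsilon>0$ such that $A\not\subset f(x)+(g(x)+\epsilon)H+K$ for each $x\in R(x_0)$;

(A2) there are $x\in R(x_0)$ and $t>g(x)$ such that $A\subset f(x)+tH+K$.

\medskip
Condition (A1) is the lower boundedness assumption. Condition (A2) says that the perturbed map improves on $A$ somewhere. By Proposition 4.2(a), the two together mean that
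$$0<\sup_{x\in R(x_0)}\big(\theta(A,f(x))-g(x)\big)<\infty.$$

Put $z_0=x_0$, $B_0=A$ and $b_0=c_0=0$. A {\it chain} is a finite (possibly empty) or infinite sequence of quadruples $(z_j,b_j,c_j,s_j)\in X\times\R^3$, $j\ge1$, such that, with $B_j:=f(z_j)[s_j]$,
$$\begin{gathered}z_j\in R(z_{j-1}),\qquad b_j>b_{j-1},\qquad c_j>c_{j-1},\qquad0<s_j<1/j,\\ B_{j-1}\subset B_j[b_j-b_{j-1}].\end{gathered}\eqno(4.1)$$
For $j\ge0$ define
$$u_j(x)=b_j+\theta(B_j,f(x))\ \ \text{if }x\in R(z_j),\qquad u_j(x)=-\infty\ \ \text{otherwise}.$$
By Proposition 4.2(b) and the definition of $B_j$,
$$u_j\le u_{j-1},\qquad u_j(z_j)\ge b_j+s_j\qquad(j\ge1).\eqno(4.2)$$
For $j\ge1$ let
$$W_j=\{x\in X:d(x,z_j)\le1/j,\ u_j(x)\ge b_j+s_j/2\}.$$
We say that the chain {\it fits} a function $g$ if, for each of its indices $j\ge1$,
$$\sup_{X\setminus W_j}(u_j-g)<c_j<b_j+s_j-g(z_j).\eqno(4.3)$$
The sets $W_j$ do not depend on $g$, and both inequalities are strict. Hence a finite chain which fits $g$ also fits every function uniformly close enough to $g$.

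For a chain $\sigma$ of finite length $n\ge0$, let $\phi_\sigma$ be the lsc envelope of $-u_n$. Suppose that $\sigma$ fits an admissible $g$. By admissibility, (4.2) and (4.3),
$$c_n<m:=\sup_X(u_n-g)<\infty.\eqno(4.4)$$
Since $g$ is continuous, $\phi_\sigma+g$ is the lsc envelope of $g-u_n$, and its infimum is $-m$. In particular $\phi_\sigma$ is proper.

\head{Lemma 4.4.} {\sl Let a chain $\sigma$ of finite length $n$ fit an admissible $g$. If $\phi_\sigma+g$ has a strong minimum, then $\sigma$ extends to a chain of length $n+1$ which fits $g$.}

\proof Let $w$ be the strong minimizer, let $m$ be as in (4.4), and put $\ell=m+g(w)$. Every sequence $(x_k)$ with $u_n(x_k)-g(x_k)\to m$ is minimizing for $\phi_\sigma+g$. Hence $x_k\to w$ and $u_n(x_k)\to\ell$.

It follows that $\ell>b_n$. Indeed, if $n=0$, then $\ell\ge m>0$. If $n\ge1$, then $x_k\in W_n$ for large $k$ by (4.3) and (4.4), so $\ell\ge b_n+s_n/2$.

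Fix $s$ with $0<s<1/(n+1)$ and $2s<\ell-b_n$. Then choose $\alpha$ with $0<\alpha<\min\{s/8,m-c_n\}$ so small that
$$u_n(x)-g(x)>m-2\alpha\ \Longrightarrow\ d(x,w)<\frac1{2(n+1)},\quad|g(x)-g(w)|<\frac s8.\eqno(4.5)$$
Choose $z\in X$ and $t\in\R$ with $m-\alpha+g(z)<t<u_n(z)$. Then $z\in R(z_n)$. By (4.5) and $u_n(z)\le m+g(z)$,
$$\ell-s/4<t<\ell+s/8.\eqno(4.6)$$
Define
$$(z_{n+1},b_{n+1},c_{n+1},s_{n+1})=(z,\ t-s,\ m-\alpha,\ s).$$
We have $c_{n+1}>c_n$ and $b_{n+1}>\ell-2s>b_n$. Since $0<t-b_n<\theta(B_n,f(z))$, Proposition 4.2(a) gives
$$B_n\subset f(z)[t-b_n]=B_{n+1}[b_{n+1}-b_n].$$
So the longer sequence is a chain.

The right inequality of (4.3) for $j=n+1$ reads $m-\alpha<t-g(z)$, and it holds by the choice of $t$. For the left one, let $u_{n+1}(x)-g(x)>m-2\alpha$. As $u_{n+1}\le u_n$, (4.5) applies to $x$. Thus $d(x,z)<1/(n+1)$ and, by (4.6),
$$u_{n+1}(x)>m-2\alpha+g(x)>\ell-3s/8>t-s/2=b_{n+1}+s/2.$$
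So $x\in W_{n+1}$. Therefore $u_{n+1}-g\le m-2\alpha<c_{n+1}$ outside $W_{n+1}$.\done

\head{Lemma 4.5.} {\sl Let $X$ be $R(x_0)$-dynamically complete and let $f$ be $R$-lsc on $R(x_0)$. Suppose that an infinite chain fits an admissible $g$. Then there is a strong $(g,H)$-minimizer $\bar x\in R(x_0)$ of $f$ on $R(\bar x)$ such that $A\subset f(\bar x)[t]$ for some $t>g(\bar x)$.}

\proof For $k\ge j\ge1$, (4.2) and (4.3) give
$$u_j(z_k)-g(z_k)\ge b_k+s_k-g(z_k)>c_k\ge c_j.$$
Hence $z_k\in W_j$, and so $d(z_k,z_j)\le1/j$. Thus $(z_k)$ is an $R$-decreasing Cauchy sequence in $R(x_0)$. It has a limit $\bar x$, which satisfies $\bar x\in R(z_j)$ and $d(\bar x,z_j)\le1/j$ for all $j\ge1$.

By (4.1), $B_j\subset B_k\subset f(z_k)+K$ for $k\ge j\ge1$. Applying Definition 2.1 to $(z_k)_{k\ge j}$, we get $B_j\subset f(\bar x)+K$ for all $j\ge1$. Using (4.1) again,
$$B_j\subset B_k[b_k-b_j]\subset f(\bar x)[b_k-b_j]\qquad(0\le j<k).\eqno(4.7)$$
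For $k>j$, (4.3) gives $b_k>c_{j+1}+g(z_k)-1/k$. Since $g(z_k)\to g(\bar x)$ and $c_{j+1}>c_j$, for every $j\ge0$ there is $k>j$ with
$$b_k>c_j+g(\bar x).\eqno(4.8)$$
For $j=0$, (4.7) and (4.8) give $A\subset f(\bar x)[t]$ with $t=b_k>g(\bar x)$.

Now let $r>0$. Take $j>2/r$, take $k>j$ as in (4.8), and put
$$\eta=\min\{b_k-b_j,\ b_k-c_j-g(\bar x)\}>0.$$
Suppose that $x\in R(\bar x)$ satisfies (3.1). Then $\theta(f(\bar x)[\eta],f(x))\ge g(x)-g(\bar x)$. By (4.7), $B_j\subset f(\bar x)[\eta][b_k-b_j-\eta]$. Since $x\in R(z_j)$, Proposition 4.2(b) yields
$$u_j(x)\ge b_k-\eta+g(x)-g(\bar x)\ge c_j+g(x).$$
By (4.3), $x\in W_j$. Hence $d(x,\bar x)\le2/j<r$, as required.\done

\section*{\large\bf 5\ \ A general principle with set-valued objective functions and set-valued perturbations}

We first recall the theorem to be improved. In it, vcl denotes the vector closure.

\head{Theorem 5.A} (See [17, Theorem 5.3]). {\sl Let $0\notin{\rm vcl}(H+K)$ and $x_0\in X$. Assume that

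{\rm(i)} $X$ is $S(x_0)$-dynamically complete;

{\rm(ii)} $f(x_0)\not\subset f(S(x_0))+\epsilon H+K$ for some $\epsilon>0$;

{\rm(iii)} $S(x)$ is dynamically closed for every $x\in S(x_0)$.

\noindent Then some $\bar x\in S(x_0)$ satisfies {\rm(1.1)}.}

\medskip
Our main result is the following.

\head{Theorem 5.1.} {\sl Let $(X,d)$ be a metric space, $Y$ a real vector space, $K\subset Y$ a convex cone, $H\subset K$ a nonempty $K$-convex set and $f:X\to2^Y$ a set-valued map. Let $R$ be a quasi-order on $X$, $x_0\in X$ and $A\subset Y$. Assume that

{\rm(i)} $X$ is $R(x_0)$-dynamically complete;

{\rm(ii)} $f$ is $R$-lsc on $R(x_0)$;

{\rm(iii)} $(g_\xi)_{\xi\in P}$ satisfies the scalar principle modulo a local $\sigma$-ideal $\I$.

\noindent Then there is $N\in\I$ such that, for every $\xi\in P\setminus N$ with $g_\xi$ admissible, some $\bar x\in R(x_0)$ satisfies

{\rm(a)} $A\subset f(\bar x)+tH+K$ for some $t>g_\xi(\bar x)$, and hence for $t=g_\xi(\bar x)$;

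{\rm(b)} $\bar x$ is a strong $(g_\xi,H)$-minimizer of $f$ on $R(\bar x)$.}

\proof {\bf Step 1}\ \ Attach a chain to each parameter. Fix a well-ordering of $X\times\R^3$. For $\xi$ with $g_\xi$ admissible, build a chain $\sigma(\xi)$ as follows. Start with the empty chain. At each stage append the least quadruple for which the longer sequence is a chain fitting $g_\xi$. Stop if there is no such quadruple.

Let $N$ be the set of those $\xi$ for which $g_\xi$ is admissible and $\sigma(\xi)$ is finite. If $g_\xi$ is admissible and $\xi\notin N$, then Lemma 4.5 gives (a) and (b). If $\xi\in N$, then (4.4) and Lemma 4.4 give
$$\xi\in E(\phi_{\sigma(\xi)}).\eqno(5.1)$$
It remains to prove that $N\in\I$.

{\bf Step 2}\ \ Split $N$ into separated pieces. The device is the one in Stone's proof that metric spaces are paracompact [20]. For $n\ge0$ and $k\ge1$, let $N_{n,k}$ be the set of $\xi\in N$ such that $\sigma(\xi)$ has length $n$ and fits $g_{\xi'}$ whenever $\varrho(\xi,\xi')<1/k$. Fitting is stable under small uniform changes, so $N=\bigcup_{n,k}N_{n,k}$.

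Let $\xi,\xi'\in N_{n,k}$ and $\varrho(\xi,\xi')<1/k$. We claim that $\sigma(\xi)=\sigma(\xi')$. Both chains fit both $g_\xi$ and $g_{\xi'}$. Suppose that they agree before the $j$-th term. Then the $j$-th term of each chain was a candidate at stage $j$ in the construction of the other. By minimality the two terms are equal. The claim follows by induction.

{\bf Step 3}\ \ Show that $N\in\I$. For fixed $n$ and $k$, consider the nonempty sets
$$\{\xi\in N_{n,k}:\sigma(\xi)=\sigma\},$$
where $\sigma$ runs over the chains of length $n$. By Step 2 they are at mutual distance at least $1/k$. By (5.1) and (iii), each belongs to $\I$. Since $\I$ is local, $N_{n,k}\in\I$. Hence $N\in\I$.\done

\head{Remark 5.2.} Condition (iii) is necessary. Let $X$ be complete and let all $g_\xi\ge0$. Given a proper lsc $\phi$, take $Y=\R$, $K=[0,\infty)$, $H=\{1\}$, $R=T$ and $f(x)=\{y\in\R:y\ge\phi(x)\}$. If $\phi+g_\xi$ is bounded below, then $g_\xi$ is admissible for $A=\{k\}$ when the integer $k$ is large. So the conclusion of Theorem 5.1, for $k=1,2,\dots$, gives $E(\phi)\in\I$. Thus a family works for all $Y,K,H,f$ exactly when it works for real functions.

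When $P$ is separable, only countably many chains occur in Step 3. The exceptional set of $f$ is then covered by the exceptional sets of countably many scalar lsc functions.

\medskip
Theorem 5.A is the case where $R=S$ and the perturbations are Lipschitz.

\head{Corollary 5.3.} {\sl Theorem 5.A holds without the assumption $0\notin{\rm vcl}(H+K)$, and with {\rm(ii)} weakened to: for some $\epsilon>0$, $f(x_0)\not\subset f(x)+\epsilon H+K$ for each $x\in S(x_0)$.}

\proof If $S(x_0)=\{x_0\}$, take $\bar x=x_0$. Otherwise choose $x_1\in S(x_0)$ with $t:=d(x_0,x_1)>0$. Pass to the completion of $X$. Keep $R(x)=S(x)\subset X$ for $x\in X$, and put $R(x)=\{x\}$ and $f(x)=\emptyset$ at the new points. By condition (i) of Theorem 5.A, the $R$-decreasing Cauchy sequences in $R(x_0)$ have their limits in $X$. So Proposition 2.2(c) shows that $f$ is $R$-lsc on $R(x_0)$.

Let $P$ be the space of bounded Lipschitz functions on the completion, $g_q=t/2+q$ and $A=f(x_0)$. If $\|q\|<\min\{t/2,1\}$, then $g_q$ is admissible and $1$-Lipschitz. By Lemma 2.5 and Theorem 5.1, some such $q$ yields a point $\bar x\in S(x_0)$ which is a strong $(g_q,H)$-minimizer on $S(\bar x)$. By Proposition 3.2(a), $S(\bar x)=\{\bar x\}$. This is (1.1).\done

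Corollary 5.3 can also be obtained from [12, Theorem 3.7]. The new content of Theorem 5.1 lies in the other choices of $R$ and $(g_\xi)$, to which we turn in Sections 6 and 7. First we show that the form of (b) is forced.

\head{Example 5.4.} (a) In Example 3.3 take $R=T$, $A=\{(0,2)\}$ and $P=C^1[0,1]$. All assumptions of Theorem 5.1 hold. The functions with $1<g<2$ form a nonempty open set of admissible functions, and (3.2) fails for each of them. So (3.1) cannot be replaced by (3.2) in general.

(b) Let $X=[0,1]$, $Y=\R$, $K=[0,\infty)$ and $H=\{1\}$. Put $f(x)=\{x\}$ for $x<1$ and $f(1)=\{2\}$. This map is strictly increasing, hence $K$-slm. Take $x_0=1$ and $A=\{4\}$. The functions with $0<g<3$ and $g'<-1$ form a nonempty open set of admissible functions in $C^1[0,1]$. For none of them does $f+g$ attain its infimum. So for $K$-slm maps, $L(\bar x)$ cannot be replaced by $X$ in (b).

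\section*{\large\bf 6\ \ Smooth EVPs for $\epsilon$-efficient solutions}

In this section $X$ is complete, and we treat two cases together: either $f$ is $K$-lsc and $R=T$, or $f$ is $K$-slm and $R=L$. By Proposition 2.2, conditions (i) and (ii) of Theorem 5.1 hold. We take $A=f(x_0)$.

Recall from [17] that $x_0$ is $\epsilon$-efficient in the sense of N\'emeth if $f(x_0)\not\subset f(X)+\epsilon H+K$. This implies the boundedness assumptions of both theorems below. The first is of Deville--Godefroy--Zizler type, and it allows $f$ to be unbounded below.

\head{Theorem 6.1.} {\sl Let $P$ be a bump space, and let $p:X\to[0,\infty)$ be continuous with $p(x_0)=0$. Assume that, for some $\epsilon>0$,
$$f(x_0)\not\subset f(x)+(p(x)+\epsilon)H+K\qquad\forall x\in X.$$
Then there are $q\in P$ of arbitrarily small norm and $\bar x\in X$ such that

{\rm(a)} $f(x_0)\subset f(\bar x)+p(\bar x)H+K$;

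{\rm(b)} $\bar x$ is a strict $(p+q,H)$-minimizer of $f$ on $R(\bar x)$.

\noindent If $m:=\sup_{x\in R(x_0)}(\theta(f(x_0),f(x))-p(x))$ is positive, then every $q$ with $\|q\|<m/2$ outside a $\sigma$-porous set will do, and the minimizer is strong.}

\proof We have $0\le m\le\epsilon$. Let $m>0$ and put $g_q=p+m/2+q$. If $\|q\|<m/2$, then $g_q\ge p$ and $g_q$ is admissible. Now apply Lemma 2.5 and Theorem 5.1.

Let $m=0$. Take bumps $\chi_n$ at $x_0$ vanishing outside $U(x_0,1/n)$. Put $q=-\sum_n\beta_n\chi_n$, where $\beta_n>0$ and $\sum_n\beta_nM_n$ is small. Then $q(x)>q(x_0)$ for $x\ne x_0$. Hence, for $x\in R(x_0)\setminus\{x_0\}$,
$$(p+q)(x)-(p+q)(x_0)>p(x)\ge\theta(f(x_0),f(x)).$$
So $\bar x=x_0$ satisfies (a) and (b).\done

The next theorem keeps the usual estimates of the EVP, with the same constants, and replaces the distance in the minimality statement by a smooth function.

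\head{Theorem 6.2.} {\sl Let $\epsilon,\lambda>0$ and $\gamma=\epsilon/\lambda$. Assume that $f(x_0)\not\subset f(x)+\epsilon H+K$ for each $x\in X$. Then either
$$f(x_0)\not\subset f(x)+tH+K\qquad\text{whenever }t>\gamma d(x_0,x),\eqno(6.1)$$
or there are $\bar x\in X$ and a function $g$ with ${\rm Lip}(g)<\gamma$ such that

{\rm(a)} $f(x_0)\subset f(\bar x)+\gamma d(x_0,\bar x)H+K$;

{\rm(b)} $\bar x$ is a strong $(g,H)$-minimizer of $f$ on $R(\bar x)$, and in particular
$$f(\bar x)\not\subset f(x)+\gamma d(\bar x,x)H+K\qquad\forall x\in X\setminus\{\bar x\};$$

{\rm(c)} $d(x_0,\bar x)<\lambda$.

\noindent If $X$ is a Banach space whose norm is Fr\'echet differentiable off the origin, then $g$ can be taken of class $C^1$.}

\proof Suppose that (6.1) fails. Then $f(x_0)\subset f(x_1)[t]$ for some $x_1$ and some $t=\gamma d(x_0,x_1)+4\beta$ with $\beta>0$. Choose $\gamma'\in(0,\gamma)$ with $(\gamma-\gamma')\epsilon/\gamma'\le\beta$, and put
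$$p(x)=\gamma d(x_0,x_1)+2\beta+\sqrt{\gamma'^2d(x,x_1)^2+\beta^2}.$$
This function is $\gamma'$-Lipschitz, and it is $C^1$ in the smooth case. Let $P$ be the space of bounded Lipschitz functions, or of bounded Lipschitz $C^1$ functions in the smooth case. If $\|q\|<\min\{\beta,\gamma-\gamma'\}$, then $g=p+q$ satisfies ${\rm Lip}(g)<\gamma$, $g(x_1)<t$ and
$$g(x)\ge\gamma d(x_0,x_1)+\beta+\gamma'd(x,x_1)\qquad\forall x\in X.\eqno(6.2)$$
Since $x_1\in L(x_0)\subset R(x_0)$, the function $g$ is admissible.

By Lemma 2.5 and Theorem 5.1, some such $q$ yields a strong $(g,H)$-minimizer $\bar x$ on $R(\bar x)$ with $f(x_0)\subset f(\bar x)[g(\bar x)]$. Proposition 3.2(a) completes the proof of (b).

The assumption on $x_0$ forces $g(\bar x)<\epsilon$. By (6.2), $d(\bar x,x_1)<\epsilon/\gamma'$, and so $(\gamma-\gamma')d(\bar x,x_1)\le\beta$. Using (6.2) again,
$$\epsilon>g(\bar x)\ge\gamma d(x_0,x_1)+\gamma d(x_1,\bar x)\ge\gamma d(x_0,\bar x).$$
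This gives (a) and (c).\done

\head{Remark 6.3.} In case (6.1), $x_0$ itself satisfies the Ekeland conclusion for every constant larger than $\gamma$. Perturbations with varying constants appear already in [15].

Compare Theorem 6.2 with [17, Corollary 5.6 and Theorem 7.1]. Those results need closed values of some kind, and the second needs a $\sigma$-convex $H$. Neither is assumed here. Moreover, the Ekeland conclusion gives only $\theta(f(\bar x),f(x))\le\gamma\|x-\bar x\|$. In the smooth case, (b) and Proposition 4.2(a) give, for $x\in R(\bar x)\setminus\{\bar x\}$,
$$\theta(f(\bar x),f(x))\le\langle g'(\bar x),x-\bar x\rangle+o(\|x-\bar x\|),\qquad\|g'(\bar x)\|<\gamma.$$
So a single small linear functional bounds the rate of descent of $f$ in all directions.

\section*{\large\bf 7\ \ Set-valued principles with linear and quadratic perturbations}

In this section $f$ is $K$-lsc and $R=T$. We begin with a principle of Stegall type.

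\head{Theorem 7.1.} {\sl Let $X$ be a closed bounded convex set with the Radon--Nikod\'ym property in a Banach space $Z$, and let $x_0\in X$ with $f(x_0)\ne\emptyset$.

{\rm(a)} Assume that $f(x_0)\not\subset f(x)+\epsilon H+K$ for some $\epsilon>0$ and all $x\in X$, and that $f(x_0)\subset f(x_1)+tH+K$ for some $x_1\in X$ and $t>0$. Then for every $\xi\in Z^*$ with $\sup_X|\xi|<t/2$ outside a meager set, $f$ has a strong $(\xi,H)$-minimizer $\bar x$ on $X$ with $f(x_0)\subset f(\bar x)+K$.

{\rm(b)} Assume that for every $y\in Y$ there is $\epsilon>0$ with $y\notin f(X)+\epsilon H+K$. Then for every $\xi\in Z^*$ outside a meager set, $f$ has a strong $(\xi,H)$-minimizer on $X$.

If $\dim Z<\infty$, both exceptional sets can be taken Lebesgue null.}

\proof (a) Take $A=f(x_0)$ and $g_\xi=t/2+\xi$, which is admissible for the stated $\xi$. Apply Lemma 2.6 and Theorem 5.1.

(b) Fix $y\in f(x_0)$ and $h\in H$. For $k=1,2,\dots$, take $A=\{y+2kh\}$ and $g_\xi=k+\xi$. This function is admissible when $\sup_X|\xi|<k$. Apply Theorem 5.1 for each $k$ and take the union of the exceptional sets.

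The last assertion follows in the same way from the remark after Lemma 2.6, since every $\sigma$-ideal on a separable space is local.\done

The assumption in (b) holds for $k^*(H)$-lower bounded maps, and for quasi $K$-lower bounded maps when $0\notin{\rm cl}(H+K)$; see [17, Propositions 3.8 and 3.9].

Finally we give a principle of Borwein--Preiss type with a single square. For its scalar form, see [3, 8].

\head{Theorem 7.2.} {\sl Let $X$ be a Hilbert space, $\epsilon,\lambda>0$ and $g_v(x)=\epsilon\lambda^{-2}\|x-v\|^2$. Assume that $f(x_0)\not\subset f(x)+\epsilon H+K$ for each $x\in X$. Let $V$ be the open set of all $v\in X$ such that $f(x_0)\subset f(x)+tH+K$ for some $x\in X$ and $t>g_v(x)$. Then for every $v\in V$ outside a meager set, some $\bar x\in X$ satisfies

{\rm(a)} $f(x_0)\subset f(\bar x)+g_v(\bar x)H+K$;

{\rm(b)} $\bar x$ is a strong $(g_v,H)$-minimizer of $f$ on $X$;

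{\rm(c)} $\|\bar x-v\|<\lambda$.}

\proof It suffices to treat $\|v\|<k$ for each integer $k>\|x_0\|$. Let $X_k$ be the closed ball of radius $k+\lambda$ about $0$, which has the Radon--Nikod\'ym property. Expanding the square, we see from Lemma 2.6 that $(g_v)_{v\in X}$ satisfies the scalar principle on $X_k$ modulo the meager sets.

Let $v\in V$ and $\|v\|<k$. A point $x$ as in the definition of $V$ has $g_v(x)<t<\epsilon$, so it lies in $X_k$. Hence $g_v$ is admissible on $X_k$ for $A=f(x_0)$. By Theorem 5.1, for such $v$ outside a meager set there is a strong $(g_v,H)$-minimizer $\bar x$ on $X_k$ with $f(x_0)\subset f(\bar x)[t']$ for some $t'>g_v(\bar x)$. Necessarily $t'<\epsilon$, so (a) and (c) hold.

Let $x\notin X_k$. Then $g_v(x)>\epsilon>g_v(\bar x)$. If (3.1) held at $x$ with $0<\eta\le t'-g_v(\bar x)$, we would have
$$f(x_0)\subset f(\bar x)[\eta][g_v(\bar x)]\subset f(x)[g_v(x)]\subset f(x)[\epsilon],$$
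a contradiction. Since $\eta$ in Definition 3.1 may always be decreased, (b) follows.\done

By Proposition 3.2(b), if $f$ has convex values, then the point $\bar x$ in Theorem 7.2 is a strict minimizer of the perturbed map $x\mapsto f(x)+g_v(x)H$ itself.

\bigskip
\noindent{\bf References}
\begin{description}
\footnotesize
\item{[1]} E. M. Bednarczuk, D. Zagrodny, Vector variational principle, Arch. Math. (Basel), 93 (2009), pp. 577--586.
\item{[2]} E. M. Bednarczuk, D. Zagrodny, A smooth vector variational principle, SIAM J. Control Optim., 48 (2010), pp. 3735--3745.
\item{[3]} J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc., 303 (1987), pp. 517--527.
\item{[4]} S. Dancs, M. Heged\H{u}s, P. Medvegyev, A general ordering and fixed-point principle in complete metric space, Acta Sci. Math. (Szeged), 46 (1983), pp. 381--388.
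\item{[5]} R. Deville, G. Godefroy, V. Zizler, A smooth variational principle with applications to Hamilton--Jacobi equations in infinite dimensions, J. Funct. Anal., 111 (1993), pp. 197--212.
\item{[6]} R. Deville, J. P. Revalski, Porosity of ill-posed problems, Proc. Amer. Math. Soc., 128 (2000), pp. 1117--1124.
\item{[7]} I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), pp. 324--353.
\item{[8]} M. Fabian, J. Revalski, A variational principle in reflexive spaces with Kadec--Klee norm, J. Convex Anal., 16 (2009), pp. 211--226.
\item{[9]} C. Finet, L. Quarta, C. Troestler, Vector-valued variational principles, Nonlinear Anal., 52 (2003), pp. 197--218.
\item{[10]} Chr. Gerstewitz, Nichtkonvexe Dualit\"at in der Vektoroptimierung, Wiss. Z. TH Leuna-Merseburg, 25 (1983), pp. 357--364.
\item{[11]} C. Guti\'errez, V. Novo, J. L. R\'odenas-Pedregosa, T. Tanaka, Nonconvex separation functional in linear spaces with applications to vector equilibria, SIAM J. Optim., 26 (2016), pp. 2677--2695.
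\item{[12]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems revisited, J. Math. Anal. Appl., 486 (2020), 123935. Numbering as in arXiv:1805.12193.
\item{[13]} P. Q. Khanh, D. N. Quy, Versions of Ekeland's variational principle involving set perturbations, J. Global Optim., 57 (2013), pp. 951--968.
\item{[14]} A. Y. Kruger, S. Plubtieng, T. Seangwattana, Borwein--Preiss vector variational principle, arXiv:1508.07837.
\item{[15]} C. G. Liu, K. F. Ng, Ekeland's variational principle for set-valued functions, SIAM J. Optim., 21 (2011), pp. 41--56.
\item{[16]} R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.
\item{[17]} J. H. Qiu, Ekeland variational principles with set-valued objective functions and set-valued perturbations, arXiv:1708.05126.
\item{[18]} H. R{\aa}dstr\"om, An embedding theorem for spaces of convex sets, Proc. Amer. Math. Soc., 3 (1952), pp. 165--169.
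\item{[19]} C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann., 236 (1978), pp. 171--176.
\item{[20]} A. H. Stone, Paracompactness and product spaces, Bull. Amer. Math. Soc., 54 (1948), pp. 977--982.
\item{[21]} C. Tammer, C. Z\u{a}linescu, Vector variational principles for set-valued functions, Optimization, 60 (2011), pp. 839--857.
\end{description}
\end{document}
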